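# A Short Proof of the Edgeworth Expansion for Dependent Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorem 2.1 of Gao, Peng and Yan (2024) states a central limit theorem and an Edgeworth expansion for panel data with serial and cross-sectional dependence. The expansion is false as stated: it fails for lattice data, and its skewness term lacks a scale factor. We give a short, self-contained proof of the central limit theorem, the Berry–Esseen bound and a corrected expansion under the same dependence condition. The corrected expansion determines the order of the error up to $O(T^{-1})$, and removes the factor $(\log T)^5$ from earlier bounds. The proof applies one covariance identity three times and then solves a linear differential equation.

## 1 Introduction

Inference for a panel $\{u_{it}\mid i\in[N],\ t\in[T]\}$ usually rests on the distribution of

$$S_{\mathbb N}=\frac1{\sqrt{\mathbb N}}\sum_{i=1}^N\sum_{t=1}^T u_{it},\qquad \mathbb N=NT .$$

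Write $s^2=E[S_{\mathbb N}^2]$ and $\kappa=E[S_{\mathbb N}^3]$, and let $\Psi$ and $\psi$ be the standard normal distribution function and density. Theorem 2.1 of Gao, Peng and Yan (2024, henceforth GPY) asserts, under a weak dependence condition, that $S_{\mathbb N}$ is asymptotically normal and that

$$\sup_{w}\Big|\Pr(S_{\mathbb N}\le w)-\Psi\Big(\frac ws\Big)-\frac{\kappa}{6}\Big(1-\frac{w^2}{s^2}\Big)\psi\Big(\frac ws\Big)\Big|=O\Big(\frac{(\log T)^5}{T}\Big).\tag{1.1}$$

We ask (i) whether (1.1) holds, (ii) what the exact order of the error is, and (iii) how simply this can be proved.

The answer to (i) is no, so **the theorem cannot be proved in full as stated**. Examples 1 and 2 below give two separate reasons. The factor $\kappa/6$ must be replaced by $\kappa/(6s^3)$, and the remainder must account for the high frequencies of the characteristic function. GPY's proof discards these frequencies by bounding a second-order Taylor term by $O(T^{-1})$. At frequency $x$ that term has size $x^2/T$, which is not small in the relevant range $|x|\ge c\sqrt T$.

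The closest earlier result is Theorem 2.8 of Jirak, Wu and Zhao (2021), which builds on Jirak (2016). It keeps a high-frequency term $\mathscr C$ and gives the remainder $O(T^{-1}(\log T)^5+\mathscr C)$, under slightly more than four moments. (The scale factor is also missing from formula (2.4) of its arXiv version.) Its proof, which GPY adapt, combines conditional moment expansions, moment-matched independent variables, a Nagaev-type inequality, auxiliary smoothing variables and a recursion over block lengths. More recently, Jirak (2026a,b) obtained Berry–Esseen, moderate deviation and transport bounds under much weaker dependence conditions. We know of no simpler proof of the second-order expansion than that of Jirak, Wu and Zhao.

In this paper we obtain the remainder $O(T^{-1}+\mathscr C)$ with four moments, and we use none of those five devices. Apart from textbook inequalities, the only results quoted are Burkholder's inequality and the classical smoothing lemma. We also give a checkable condition under which the remainder is $O(T^{-1})$.

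The ingredients have a history. Differential equations for the characteristic function go back to Stein (1972) and Tikhomirov (1980). Iterating such identities to obtain expansions appears in Götze and Hipp (1983), in Barbour (1986) and, on Wiener space, in Biermé et al. (2012). Our covariance identity is a variant of those of Chatterjee (2008) and Decreusefond and Halconruy (2019). Conditioning to create independent factors is used by Götze and Hipp (1983) and Jirak (2016). What we add is a scale of three norms in which the iteration closes under exactly the assumed condition, together with a direct bound on the characteristic function that replaces the recursion.

Section 2 presents the setup and the results, and Section 3 concludes. Appendix A proves the main results, and Appendix B proves the three lemmas they use.

We write $[n]=\{1,\dots,n\}$, $\|v\|_q=(E|v|^q)^{1/q}$ and $\mathrm i=\sqrt{-1}$. The Euclidean norm is $\|\cdot\|$, and $1_N$ is a vector of ones. For a matrix, $|\cdot|$ is the spectral norm and $|\cdot|_1$ is the largest absolute column sum. The positive constants $C$ and $c$ may change from line to line and depend only on the constants in the assumptions. Inequalities are asserted for all sufficiently large $N$ and $T$, and $a\asymp b$ means $cb\le a\le Cb$.

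## 2 The Setup and Asymptotic Theory

### 2.1 The Setup

Let $U_t=(u_{1t},\dots,u_{Nt})^\top$ and $X_t=N^{-1/2}U_t^\top1_N$, so that $S_{\mathbb N}=T^{-1/2}\sum_{t=1}^TX_t$. Dependence is measured by coupling, as in Wu (2005).

**Assumption 1.** The vectors $U_t=g(\varepsilon_t,\varepsilon_{t-1},\dots)$ have mean zero, where $g$ is measurable and the innovations $\varepsilon_t$ are i.i.d. Let $\{\varepsilon_t'\}$ be an independent copy of $\{\varepsilon_t\}$. Let $X_t^*$ be $X_t$ with $\varepsilon_k$ replaced by $\varepsilon_k'$ for all $k\le0$, and put $\lambda_t=\|X_t-X_t^*\|_4$. Then

$$\sum_{t\ge0}(1+t)^2\lambda_t\le\Lambda\ \text{ for all }N,\qquad s^2\to\sigma^2\in(0,\infty)\ \text{ as }(N,T)\to(\infty,\infty).$$

This is GPY's Assumption 1 in its weakest case $\delta=4$, together with the variance condition in their (1.3). We make explicit that the bound is uniform in $N$ and includes $\lambda_0$. They use this in their Proposition A.1, and without it even the central limit theorem can fail.

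Both of the following examples satisfy Assumption 1 and violate (1.1).

**Example 1 (lattice data).** Let $u_{it}=e_t/\sqrt N$, where the $e_t$ are independent fair signs. For even $T$ and every $N$, the left side of (1.1) is at least $cT^{-1/2}$. If instead all the $u_{it}$ are independent fair signs, it is at least $c(NT)^{-1/2}$. This also contradicts (1.1), for instance when $N=\lfloor\sqrt T\rfloor$.

**Example 2 (scale).** Let $u_{it}=2(e_t-1)/\sqrt N$, where the $e_t$ are independent standard exponential variables. Then $S_{\mathbb N}$ has a density, yet the left side of (1.1) is at least $cT^{-1/2}$.

### 2.2 The Expansion

Define the correctly scaled expansion and its error by

$$G(w)=\Psi\Big(\frac ws\Big)+\frac{\kappa}{6s^3}\Big(1-\frac{w^2}{s^2}\Big)\psi\Big(\frac ws\Big),\qquad \mathcal E=\sup_w|\Pr(S_{\mathbb N}\le w)-G(w)|.$$

Let $f(x)=E[e^{\mathrm ixS_{\mathbb N}}]$. The Berry–Esseen characteristic of Jirak, Wu and Zhao (2021) is

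$$\mathscr C_a=\inf_{b\ge a}\Big(\sup_w|\mathscr T_a^b(w)|+\frac1b\Big),\qquad \mathscr T_a^b(w)=\int_{a\le|x|\le b}e^{-\mathrm ixw}f(x)\Big(1-\frac{|x|}b\Big)\frac{dx}x .$$

Only the third result of our theorem needs the next condition. Let $X_t'$ be $X_t$ with the single innovation $\varepsilon_0$ replaced by $\varepsilon_0'$. Then $D=\sum_{t\ge0}(X_t-X_t')$ is the cumulative response to one shock.

**Assumption 2.** There are a constant $\eta>0$ and numbers $M=M_{N,T}\in(0,\sqrt T]$ such that $E[\cos(zD)]\le1-\eta\min(z^2,1)$ for $|z|\le M$.

This is a one-innovation relative of the conditional Cramér condition of Götze and Hipp (1983).

**Theorem 2.1.** *Under Assumption 1, there is a constant $z_0\in(0,1]$, depending only on $\Lambda$ and $\sigma$, such that, as $(N,T)\to(\infty,\infty)$,*

1. *$S_{\mathbb N}\to_DN(0,\sigma^2)$, and $\sup_w|\Pr(S_{\mathbb N}\le w)-\Psi(w/s)|=O(T^{-1/2})$;*
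2. *$\mathcal E+T^{-1}\asymp\mathscr C_{z_0\sqrt T}+T^{-1}$;*
3. *if Assumption 2 also holds, then $\mathcal E=O\big(1/(M\sqrt T)\big)$, which is $O(T^{-1})$ when $M=\sqrt T$.*

The first result is GPY's central limit theorem together with their Berry–Esseen bound (2.2). The second result shows that the rate in (1.1) holds for $G$ if and only if $\mathscr C_{z_0\sqrt T}$ has that rate. The extra term is therefore both necessary and sufficient. The third result applies directly to moving averages.

**Corollary 2.1.** *Let $U_t=\sum_{j\ge0}B_j\varepsilon_{t-j}$, with $|B_j|=O(\rho^j)$ uniformly in $N$ for some $\rho\in(0,1)$. Suppose that the i.i.d. vectors $\varepsilon_t$ have independent entries with mean zero, unit variance and uniformly bounded fourth moments, and that $s^2\to\sigma^2>0$.*

1. *If also $|B_j|_1=O(\rho^j)$, then both $\mathcal E$ and $\sup_w|\Pr(S_{\mathbb N}\le w)-\Psi(w/s)|$ are $O((NT)^{-1/2}+T^{-1})$.*
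2. *If the entries of $\varepsilon_t$ share a fixed characteristic function $\phi$ with $\limsup_{|v|\to\infty}|\phi(v)|<1$, then $\mathcal E=O(T^{-1})$.*

The first result recovers case (a) of GPY's Corollary 2.1 without the logarithm. It gives the rate $T^{-1}$ whenever $N\ge cT$, even for discrete data. Theorem 5.4 of Jirak, Wu and Zhao (2021) describes a related smoothing effect of high dimension.

## 3 Conclusion

We have corrected the Edgeworth expansion of GPY and proved it by a direct argument, with the central limit theorem and the Berry–Esseen bound as by-products. The proof also explains the dependence condition. Each iteration of the covariance identity uses up one moment and one power of the lag, so four moments and the weight $t^2$ allow the three steps required. We have not examined GPY's bootstrap results.

## Appendix A

### A.1 Outline, Symbols and Useful Bounds

**Outline.** We truncate the memory of $X_t$ once. Lemmas B.1 and B.2 give a linear differential equation for the characteristic function of the truncated sum. Lemma B.3 shows that its error term decays with the frequency. Solving the equation yields Proposition A.1, and smoothing then yields Theorem 2.1. Appendix B uses only the material of this subsection that precedes the proposition.

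**Truncation.** Let $X_{t,j}=E[X_t\mid\varepsilon_t,\dots,\varepsilon_{t-j+1}]$, with $X_{t,0}=0$. Jensen's inequality and stationarity give $\|X_t-X_{t,j}\|_4\le\lambda_j$. In particular, $\|X_t\|_4\le\Lambda$ and $\|X_t-X_t'\|_4\le2\lambda_t$, so the series defining $D$ converges in $L^4$. Put

$$m=\lceil T^{5/6}\rceil,\qquad Y_t=X_{t,m},\qquad W=\sum_{t=1}^TY_t,\qquad\varphi(z)=E[e^{\mathrm izW}].$$

For $0\le j\le m$, the difference $X_t-Y_t$ is $X_t-X_{t,j}$ minus a conditional expectation of it. Hence $\|X_t-Y_t\|_4\le2\lambda_j$. Multiplying by $(1+j)^2$ and summing over $j\le m$ gives

$$\|X_t-Y_t\|_4\le6\Lambda m^{-3},\qquad\|S_{\mathbb N}-W/\sqrt T\|_4\le6\Lambda T^{-2}.\tag{A.1}$$

Let $\tilde s^2=E[W^2]/T$ and $\tilde\kappa=E[W^3]/T^{3/2}$. Both normalized sums have $L^4$ norm at most $\Lambda\sqrt T$, so (A.1) and Hölder's inequality give

$$|s^2-\tilde s^2|+|\kappa-\tilde\kappa|\le C/T.\tag{A.2}$$

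**Operators.** The following operators act on functions of finitely many innovations. Let $E_k$ integrate out $\varepsilon_k$, and set

$$E_I=\prod_{k\in I}E_k,\qquad Q_k=\mathrm{Id}-E_k,\qquad\mathcal P_k=Q_k\prod_{j>k}E_j .$$

They commute, and $E_k$ is a contraction on every $L^p$. The $\mathcal P_kA$ are the usual martingale differences of $A$, so $A=E[A]+\sum_k\mathcal P_kA$ with finitely many nonzero terms. Moreover,

$$\|\mathcal P_kA\|_p\le\|Q_kA\|_p,\qquad\|Q_l\mathcal P_kA\|_p\le\|Q_lQ_kA\|_p\le2\min(\|Q_kA\|_p,\|Q_lA\|_p).\tag{A.3}$$

We have $Q_{t-j}Y_t=0$ unless $0\le j<m$. In that case $Q_{t-j}Y_t=Q_{t-j}(Y_t-X_{t,j})$ and $\|Y_t-X_{t,j}\|_4\le\lambda_j$. Thus

$$\|Q_{t-j}Y_t\|_4\le2\lambda_j\qquad(j\ge0).\tag{A.4}$$

Define $\Delta_k=Q_kW$, which involves only the $\varepsilon_j$ with $|j-k|<m$. Summing (A.4) over $t$, and using (A.3) with $i=t-k$ and $j=t-l$, we obtain

$$\|\Delta_k\|_4\le2\Lambda,\qquad\sum_l(1+|l-k|)\|Q_l\Delta_k\|_4\le4\sum_{i,j\ge0}(1+|i-j|)\lambda_{\max(i,j)}\le8\Lambda.\tag{A.5}$$

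The Fourier–Stieltjes transform of $G$ is $\widehat G(x)=e^{-s^2x^2/2}(1-\mathrm i\kappa x^3/6)$. The central estimate is the following.

**Proposition A.1.** *Under Assumption 1, $|\kappa|\le CT^{-1/2}$ and*

$$\int_{-L}^L\frac{|f(x)-\widehat G(x)|}{|x|}\,dx\le\frac CT$$

*for $L=z_0\sqrt T$. If Assumption 2 also holds, the same is true for $L=M\sqrt T$.*

### A.2 Proofs of Main Results

**Proof of Proposition A.1.** Lemma B.2 gives $|\tilde\kappa|\le CT^{-1/2}$, and (A.2) transfers this bound to $\kappa$.

Put $\tilde f(x)=\varphi(x/\sqrt T)$, and note that $L\le T$ in both cases. By Lemmas B.2 and B.3, for $|x|\le L$,

$$\tilde f'(x)=-\Big(\tilde s^2x+\frac{\mathrm i}2\tilde\kappa x^2\Big)\tilde f(x)+R(x),\qquad|R(x)|\le\frac CT|x|^3e^{-c\min(x^2,|x|^{1/6})}.$$

Let $h(x)=\exp(-\tilde s^2x^2/2-\mathrm i\tilde\kappa x^3/6)$. Since $\tilde f(0)=1$,

$$\tilde f(x)-h(x)=\int_0^x\frac{h(x)}{h(y)}R(y)\,dy .$$

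For $0\le y\le x$ we have $|h(x)/h(y)|\le e^{-\tilde s^2(x-y)^2/2}$. Therefore

$$\int_0^L\frac{|\tilde f(x)-h(x)|}x\,dx\le\int_0^L\frac{|R(y)|}y\int_y^\infty e^{-\tilde s^2(x-y)^2/2}\,dx\,dy\le\frac CT .$$

Next, (A.1) gives $|f(x)-\tilde f(x)|\le C|x|T^{-2}$. Also, (A.2) and $|e^{-\mathrm iy}-1+\mathrm iy|\le y^2/2$ give

$$|h(x)-\widehat G(x)|\le CT^{-1}(x^2+x^6)e^{-cx^2}.$$

After division by $x$, each of these two differences has integral at most $C/T$ over $[0,L]$. Negative $x$ follow by complex conjugation. ∎

**Proof of Theorem 2.1.** Let $H(w)=\Pr(S_{\mathbb N}\le w)-G(w)$. Let $\mathcal E_b$ be the supremum norm of the convolution of $H$ with the probability density $(1-\cos bw)/(\pi bw^2)$. The smoothing lemma (Feller 1971, XVI.3, Lemma 1) applies to any $G$ with $G(-\infty)=0$, $G(\infty)=1$ and bounded derivative, and it gives the second inequality in

$$\mathcal E_b\le\mathcal E\le2\mathcal E_b+\frac{24\sup|G'|}{\pi b}.\tag{A.6}$$

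The first inequality is immediate, and $\sup|G'|\le C$. Since $H$ is integrable, Fourier inversion gives

$$2\pi\mathcal E_b=\sup_w\Big|\int_{-b}^be^{-\mathrm ixw}\big(f(x)-\widehat G(x)\big)\Big(1-\frac{|x|}b\Big)\frac{dx}x\Big|.\tag{A.7}$$

We prove the second result first.

(2) Put $a=z_0\sqrt T$. By Proposition A.1, the range $|x|\le a$ contributes at most $C/T$ to (A.7). The same holds for the contribution of $\widehat G$ on $|x|\ge a$. Hence

$$\Big|2\pi\mathcal E_b-\sup_w|\mathscr T_a^b(w)|\Big|\le C/T\qquad\text{for all }b\ge a .$$

Taking the infimum over $b$ in the second inequality of (A.6) gives $\mathcal E\le C(\mathscr C_a+T^{-1})$. Taking $b=T$ in the first gives $\mathscr C_a\le2\pi\mathcal E+C/T$.

(1) The choice $b=a$ shows that $\mathscr C_a\le1/a$, so $\mathcal E\le CT^{-1/2}$. Since $|\kappa|\le CT^{-1/2}$, the Berry–Esseen bound follows. As $s\to\sigma$, so does the central limit theorem.

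(3) Take $b=M\sqrt T\le T$ in (A.6) and (A.7), and apply Proposition A.1. ∎

**Verification of Examples 1 and 2.** In both examples $\lambda_0\le C$, $\lambda_t=0$ for $t\ge1$, and $s$ is constant. Thus Assumption 1 holds.

A sum of an even number $n$ of independent fair signs has an atom of mass $\binom n{n/2}2^{-n}\ge cn^{-1/2}$ at zero. No continuous function approximates its distribution function uniformly to within less than half this mass. Taking $n=T$ and $n=NT$ proves Example 1.

In Example 2 we have $s=2$, $\kappa=16/\sqrt T$ and $E[\cos(zD)]=(1+4z^2)^{-1}$. So Assumption 2 holds with $M=\sqrt T$, and $\mathcal E=O(T^{-1})$. At $w=0$, however, the approximation in (1.1) differs from $G$ by $\frac\kappa6(1-s^{-3})\psi(0)=\frac73\psi(0)T^{-1/2}$. ∎

**Proof of Corollary 2.1.** Let $\theta_j=N^{-1/2}B_j^\top1_N$ and $\theta=\sum_j\theta_j$, so that $\|\theta_j\|\le C\rho^j$. Independence of the entries gives $\|\theta_j^\top\varepsilon_0\|_4\le C\|\theta_j\|$, and Assumption 1 follows.

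Write $\sqrt T\,S_{\mathbb N}=\sum_{k\le T}\gamma_k^\top\varepsilon_k$ with $\gamma_k=\sum_{t=\max(k,1)}^T\theta_{t-k}$. Then $s^2=T^{-1}\sum_k\|\gamma_k\|^2=\|\theta\|^2+O(T^{-1})$, so $\|\theta\|\ge c$.

Let $\phi_i$ be the characteristic function of $\varepsilon_{i0}$, and let $\theta^{(i)}$ be the $i$th entry of $\theta$. Since $D=\theta^\top(\varepsilon_0-\varepsilon_0')$,

$$E[\cos(zD)]=\prod_i|\phi_i(z\theta^{(i)})|^2 .$$

By the moment conditions, $|\phi_i(v)|^2\le1-v^2+Cv^4\le e^{-v^2/2}$ for $|v|\le c$.

(1) All entries of $\theta$ and $\gamma_k$ are $O(N^{-1/2})$. Hence $E[\cos(zD)]\le e^{-z^2\|\theta\|^2/2}$ for $|z|\le c\sqrt N$, and Theorem 2.1.3 applies with $M=\min(c\sqrt N,\sqrt T)$. Also

$$|\kappa|\le CT^{-3/2}\sum_{k,i}|\gamma_k^{(i)}|^3\le C(NT)^{-1/2}s^2 .$$

(2) The condition on $\phi$ implies that $|\phi|$ is bounded away from 1 outside any neighbourhood of zero. So $|\phi(v)|^2\le e^{-c\min(v^2,1)}$ for all $v$. Since $\sum_i\min\big((z\theta^{(i)})^2,1\big)\ge\min(z^2\|\theta\|^2,1)$, Theorem 2.1.3 applies with $M=\sqrt T$. ∎

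## Appendix B

Assumption 1 is in force throughout this appendix.

### B.1 Notation and Definitions

Fix $t\in[T]$ and put $\omega_k=1+|k-t|$. For $d\in\{1,2,3\}$, let $\mathcal A_d$ consist of the variables in $L^{4/d}$ that are functions of $\{\varepsilon_k:|k-t|\le dm\}$. Equip it with the norm

$$[A]_d=\|A\|_{4/d}+\sum_k\omega_k^{3-d}\|Q_kA\|_{4/d}.$$

By (A.4), $Y_t\in\mathcal A_1$ and $[Y_t]_1\le3\Lambda$. For $a\in\{1,2\}$, define

$$\Gamma_aA=\sum_k\Delta_k^a\,\mathcal P_kA .$$

Finally, let $\beta(z)\le1$ be the smallest number such that

$$|E[Be^{\mathrm izW}]|\le\beta(z)\|B\|_1$$

for every integrable complex function $B$ of $8m+1$ consecutive innovations.

### B.2 Preliminary Lemmas

**Lemma B.1.** *If $A\in\mathcal A_d$ and $d+a\le3$, then $\Gamma_aA\in\mathcal A_{d+a}$ and $[\Gamma_aA]_{d+a}\le C[A]_d$.*

**Lemma B.2.** *We have $|E[W^3]|\le CT$ and, for all real $z$,*

$$\Big|\varphi'(z)+\Big(zE[W^2]+\frac{\mathrm i}2z^2E[W^3]\Big)\varphi(z)\Big|\le CT|z|^3\beta(z).$$

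**Lemma B.3.** *There is $z_0\in(0,1]$, depending only on $\Lambda$ and $\sigma$, such that $\beta(z)\le\exp(-c\min(Tz^2,T^{1/6}))$ for $|z|\le z_0$. Under Assumption 2, the same bound holds for $|z|\le M$.*

### B.3 Proofs of Preliminary Lemmas

**Proof of Lemma B.1.** Only indices with $|k-t|\le dm$ contribute to $\Gamma_aA$. So $\Gamma_aA$ involves only innovations within distance $(d+1)m$ of $t$.

Put $p=4/d$, $q=4/(d+a)$ and $\alpha_k=\|Q_kA\|_p$. Hölder's inequality, (A.3) and (A.5) give $\|\Gamma_aA\|_q\le C\sum_k\alpha_k$.

The operator $Q_l$ annihilates $(E_l\Delta_k)^aE_l\mathcal P_kA$. Subtracting this term and using the same three bounds gives

$$\begin{aligned}\|Q_l(\Delta_k^a\mathcal P_kA)\|_q&\le2\big\|\big(\Delta_k^a-(E_l\Delta_k)^a\big)\mathcal P_kA+(E_l\Delta_k)^aQ_l\mathcal P_kA\big\|_q\\&\le C\alpha_k\|Q_l\Delta_k\|_4+C\min(\alpha_k,\alpha_l).\end{aligned}$$

Multiply by $\omega_l^\nu$, where $\nu=3-d-a\in\{0,1\}$, and sum over $k$ and $l$. Since $\omega_l^\nu\le\omega_k^\nu(1+|l-k|)$, (A.5) bounds the first part by $C\sum_k\omega_k^\nu\alpha_k$.

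In the second part, assign each pair $(k,l)$ to the index with the larger weight. At most $2\omega_k$ indices have weight not exceeding $\omega_k$, so

$$\sum_{k,l}\omega_l^\nu\min(\alpha_k,\alpha_l)\le4\sum_k\omega_k^{\nu+1}\alpha_k .$$

As $\nu+1\le3-d$, both parts are at most $C[A]_d$. ∎

**Proof of Lemma B.2.** The variable $W-\Delta_k=E_kW$ does not involve $\varepsilon_k$, while $E_k\mathcal P_kA=0$. Thus $E[(\mathcal P_kA)e^{\mathrm iz(W-\Delta_k)}]=0$. Summing over $k$ gives the covariance identity

$$E[Ae^{\mathrm izW}]=E[A]\varphi(z)+\sum_kE\big[(1-e^{-\mathrm iz\Delta_k})(\mathcal P_kA)e^{\mathrm izW}\big].\tag{B.1}$$

We claim that for each $A\in\mathcal A_d$ there is a polynomial $p_A$ of degree at most $3-d$, with coefficients bounded by $C[A]_d$, such that

$$\big|E[Ae^{\mathrm izW}]-p_A(z)\varphi(z)\big|\le C[A]_d\,|z|^{4-d}\beta(z).\tag{B.2}$$

Taylor's formula gives $|1-e^{-\mathrm iy}-\sum_{a=1}^{3-d}c_ay^a|\le|y|^{4-d}$ for real $y$, with $c_1=\mathrm i$ and $c_2=1/2$. Inserting this into (B.1) yields

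$$E[Ae^{\mathrm izW}]=E[A]\varphi(z)+\sum_{a=1}^{3-d}c_az^aE[(\Gamma_aA)e^{\mathrm izW}]+E[Be^{\mathrm izW}].$$

Here $B$ is a function of $\{\varepsilon_k:|k-t|\le4m\}$, and by Hölder's inequality

$$\|B\|_1\le|z|^{4-d}\sum_k\|\Delta_k\|_4^{4-d}\|Q_kA\|_{4/d}\le C[A]_d|z|^{4-d}.$$

The last expectation is therefore at most $C[A]_d|z|^{4-d}\beta(z)$ in modulus.

For $d=3$ the sum over $a$ is empty, and (B.2) follows. For $d=2$, and then for $d=1$, apply Lemma B.1 and the cases already proved to each $\Gamma_aA\in\mathcal A_{d+a}$. This proves the claim.

Now take $A=Y_t$ in (B.2) and sum over $t\in[T]$. We obtain a polynomial $p$ of degree at most 2, with coefficients bounded by $CT$, such that

$$\big|E[We^{\mathrm izW}]-p(z)\varphi(z)\big|\le CT|z|^3\beta(z).$$

To identify $p$, fix $N$ and $T$ and let $z\to0$. Then $\varphi(z)=1+O(z^2)$ and

$$E[We^{\mathrm izW}]=\mathrm izE[W^2]-\tfrac12z^2E[W^3]+O(|z|^3).$$

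Hence $p(z)=\mathrm izE[W^2]-\frac12z^2E[W^3]$. Both assertions follow, since $\varphi'(z)=\mathrm iE[We^{\mathrm izW}]$. ∎

**Proof of Lemma B.3.** For $1\le\ell\le m$, let $W'$ be $W$ with $\varepsilon_1,\dots,\varepsilon_\ell$ replaced by independent copies, and put

$$\chi_\ell(z)=E\big|E_{[\ell]}e^{\mathrm izW}\big|^2=E[\cos(z(W-W'))].$$

*Step 1: independent factors.* Let $K=\lfloor T/(3m)\rfloor$. For $0\le r<K$, define the integer intervals and block sums

$$I_r=(3rm,\,3rm+\ell],\qquad J_r=(3rm-m,\,3rm+2m],\qquad W_r=\sum_{t=3rm+1}^{3rm+2m}Y_t .$$

The $J_r$ are disjoint. The sum $W_r$ involves only innovations in $J_r$, and $W-W_r$ involves none in $I_r$.

Let $B$ be a function of $8m+1$ consecutive innovations. These meet at most four of the $J_r$. Integrating out the innovations in $I_r$ for all the remaining $r$ gives

$$|E[Be^{\mathrm izW}]|\le E\Big[|B|\prod_r\big|E_{I_r}e^{\mathrm izW_r}\big|\Big].$$

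The factors on the right involve disjoint sets of innovations, so they are independent. By stationarity and the Cauchy–Schwarz inequality, each factor in the product has mean at most $\chi_\ell(z)^{1/2}$. Hence

$$\beta(z)\le\chi_\ell(z)^{(K-4)/2}\le\exp\Big(-c\,\frac Tm\big(1-\chi_\ell(z)\big)\Big).\tag{B.3}$$

*Step 2: small $z$.* Write

$$V=W-E_{[\ell]}W=\sum_{k=1}^\ell v_k,\qquad v_k=E_{k+1}\cdots E_\ell\Delta_k .$$

The $v_k$ are martingale differences for the $\sigma$-fields generated by $\{\varepsilon_j:j\le k\text{ or }j>\ell\}$, and $\|v_k\|_4\le2\Lambda$. The inequality $\|\sum_kv_k\|_4^2\le C\sum_k\|v_k\|_4^2$ for martingale differences (Burkholder 1973) gives $E[V^4]\le C\ell^2$.

Next we bound $E[V^2]$ from below. By stationarity, $\|\mathcal P_kW\|_2$ has a common value $\tau$ for $1\le k\le T-m+1$. At most $2m$ other indices contribute to $E[W^2]=\sum_k\|\mathcal P_kW\|_2^2$, each by at most $4\Lambda^2$. Thus $\tilde s^2\le\tau^2+8\Lambda^2m/T$, and (A.2) gives $\tau^2\ge\sigma^2/2$. Since $\mathcal P_kW$ is a conditional expectation of $v_k$,

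$$E[V^2]=\sum_{k=1}^\ell\|v_k\|_2^2\ge\ell\sigma^2/2 .$$

Now $E(W-W')^2=2E[V^2]$ and $E(W-W')^4\le16E[V^4]$. Using $\cos y\le1-y^2/2+y^4/24$, we obtain

$$1-\chi_\ell(z)\ge\tfrac12\sigma^2\ell z^2-C\ell^2z^4\ge\tfrac14\sigma^2\ell z^2\qquad\text{whenever }\ell z^2\le z_0^2,$$

for a sufficiently small $z_0\in(0,1]$.

Given $0<|z|\le z_0$, take $\ell=\min(m,\lfloor z_0^2/z^2\rfloor)$. Then $\ell z^2\ge\min(mz^2,z_0^2/2)$. Since $T/m\ge T^{1/6}/2$, (B.3) proves the first assertion. The case $z=0$ is trivial.

*Step 3: large $z$.* Suppose that Assumption 2 holds and $z_0\le|z|\le M$. Take $\ell=1$, and compare $W-W'$ with the copy of $D$ obtained by resampling $\varepsilon_1$. By (A.1), their $L^1$ distance is at most

$$2m\cdot6\Lambda m^{-3}+2\sum_{j\ge m}\lambda_j\le14\Lambda m^{-2}.$$

Therefore

$$1-\chi_1(z)\ge\eta z_0^2-14\Lambda\sqrt T\,m^{-2}\ge\eta z_0^2/2,$$

and (B.3) gives $\beta(z)\le\exp(-cT^{1/6})$. ∎
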